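# EXACT EQUILIBRIUM PLAY FROM AN INEXACT CRITIC: SEARCH THRESHOLDS FOR ZERO-SUM MARKOV GAMES WITH A MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An MDP with a positive action gap can be solved to expected error $\epsilon$ from $O(\log(1/\epsilon))$ samples, while a fixed zero-sum game with a mixed equilibrium can require $\epsilon^{-2}$. We show that a decision-time search budget independent of $\epsilon$ removes this difference, and we determine that budget up to constants.

We study finite discounted games with a generative model, effective horizon $H$, and a known lower bound $\mu>0$ on the margin. The margin generalizes the action gap and is positive for almost every game. An agent trains on $N$ samples and then makes $m$ fresh simulator calls per move in expectation, with no memory between moves. There are two thresholds,
$$m_1=H^3/\mu^2,\qquad m_2=m_1\sqrt{\min\{H,\log(3|S||A||B|)\}}.$$
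Up to constants in $m$ and logarithms in $N$, the required $N$ grows as $\epsilon^{-2}$ below $m_1$ and as $\epsilon^{-1}$ between the thresholds. Above $m_2$ it grows at most as $\log(1/\epsilon)$. The upper bounds hold for all action sets, and the matching lower bounds use two actions per player. In particular, any critic with uniform error at most a small multiple of $\mu H^{-3/2}$ lets an agent play the unregularized Nash equilibrium *exactly*, using $O(H^{7/2}/\mu^2)$ expected calls per move, whatever the size of the game.

## 1 INTRODUCTION

Is learning a two-player zero-sum Markov game (Shapley, 1953) harder than learning an MDP? The paper *Sample-efficient actor-critic algorithms with an etiquette for zero-sum Markov games* (Anonymous; henceforth the etiquette paper) brings the two problems together at the rate $\tilde O(\epsilon^{-2})$. Its analysis uses the fact that the actor is more sensitive to the critic's bias than to its variance. It therefore stores policies and evaluates them again with fresh samples.

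On a fixed problem, an exponential difference remains. Once the critic of an MDP is more accurate than half the action gap, its greedy policy is optimal. In a game, critic errors perturb the mixing probabilities, and the opponent profits at first order. Even a fixed $2\times2$ game can need $\Omega(\epsilon^{-2})$ samples (Maiti et al., 2023).

An agent, however, only has to *draw* from its equilibrium strategy. It need not know the probabilities. If fresh evaluations are made at the time of a move, their noise can serve as the agent's randomization. We determine how much simulation this takes and how much training it saves.

**Contributions.** For games with margin at least $\mu$, we prove the following.

- A critic of fixed accuracy suffices for zero exploitability, with $O(H^{7/2}/\mu^2)$ expected simulator calls per move. With a polynomially accurate model, $O(m_2)$ calls suffice.
- Consequently, logarithmically many training samples in $1/\epsilon$ suffice, even against an opponent who knows the game, the training data and the algorithm.
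- Both thresholds in Table 1 are optimal up to absolute constants for two-action games with any number $|S|\ge7$ of states and $\mu\le1/4$. In particular, the exponent $7/2$ cannot be improved in a bound independent of $|S|$.

| | Setting | Calls per move | Training samples |
|---|---|---|---|
| Etiquette paper | on-policy data; state and action probabilities bounded below | $0$ | $\tilde O(\epsilon^{-2})$ |
| Zhang et al. (2023) | generative model | $0$ | $\tilde O(\epsilon^{-2})$ |
| Section 3.1 | generative model, margin | $m\le cm_1$ | $\tilde\Theta(\epsilon^{-2})$ |
| Section 3.1 | same | $Cm_1\le m\le cm_2$ | $\tilde\Theta(\epsilon^{-1})$ |
| Section 3.1 | same | $m\ge Cm_2$ | $O(\log(1/\epsilon))$ |

Table 1: Dependence on $\epsilon\to0$ with the other parameters fixed. The constants $c,C$ are absolute. The middle regime is nonempty once $H$ and $|S|$ exceed absolute constants.

### 1.1 RELATED WORKS

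**Sample complexity of games.** Zhang et al. (2023) and Li et al. (2022) give worst-case rates of order $\epsilon^{-2}$. Wei et al. (2021) exploit instance-dependent regularity, and Song et al. (2023) obtain linear convergence with exact oracles. The lower bound of Maiti et al. (2023) concerns learners that output probability vectors. Gap-dependent logarithmic rates for one agent are classical (Even-Dar et al., 2006).

**Planning.** Kearns et al. (2002) treat a randomized planner as a stochastic policy, and we use their criterion. Grill et al. (2019) estimate entropy-regularized values at a cost polynomial in $1/\epsilon$ and independent of $|S|$. We borrow their idea of linearizing around a rough estimate.

**Exact sampling.** Drawing from a function of unknown means is the Bernoulli factory problem (Keane & O'Brien, 1994; Nacu & Peres, 2005; Paes Leme & Schneider, 2022). Dughmi et al. (2017) sample softmax distributions in this way. In view of this theory, the mere existence of an exact sampler near a regular game is to be expected. Our contribution is its optimal cost and the resulting trade-off with training, which to our knowledge are new. Our compression lemma is a variance-sensitive relative of the factories of Łatuszyński et al. (2011) and Huber (2016). We also use randomized debiasing (Rhee & Glynn, 2015) and the total variance argument of Azar et al. (2013). Our lower bounds adapt the information inequalities of Bhattacharyya (1946) and Wolfowitz (1947).

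## 2 PRELIMINARIES

**Notation.** The sets $S,A,B$ are finite, $n=|S||A||B|$, and $z=(s,a,b)$ denotes a triple. Rewards $|r(z)|\le1$ are known and the kernel $P(\cdot|z)$ is unknown. We take $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. The policy $x$ minimizes and $y$ maximizes, with discounted values $V^{x,y}$ and $Q^{x,y}$. The norm $\|\cdot\|$ is the maximum norm, and products such as $x(1+w)$ are entrywise. Outside the abstract and Table 1, $O$ and $\Omega$ hide absolute constants.

**Nash equilibrium.** Write $Q^\star=r+\gamma PV^\star$, where $V^\star(s)$ is the value of the matrix $Q^\star_s=Q^\star(s,\cdot,\cdot)$. The equilibria of these matrices form a Nash equilibrium $(x^\star,y^\star)$. Define
$$\mathrm{Expl}(x)=\max_s\big[\max_yV^{x,y}(s)-V^\star(s)\big].$$
If $x(\cdot|s)$ concedes at most $V^\star(s)+e$ in every $Q^\star_s$, contraction gives $\mathrm{Expl}(x)\le He$. In particular,
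$$\mathrm{Expl}(x)\le H^2\max_s\|x(\cdot|s)-x^\star(\cdot|s)\|_1.\tag{1}$$

**Interaction procedure.** A *call* at $z$ returns an independent draw from $P(\cdot|z)$. A learner makes at most $N$ training calls, possibly adaptively, and outputs a *search procedure*. Given a state, this procedure uses fresh calls and coins to return an action. It keeps no memory between moves.

Conditionally on training, the law of that action is a stationary policy $x_{\rm out}$. The opponent may know this policy. As with any mixed strategy, it does not see the randomness of the current move.

The learner is an *$(N,m,\epsilon)$-learner* for a class of games if, in each of them, $\mathbb E\,\mathrm{Expl}(x_{\rm out})\le\epsilon$ and a move at any state uses at most $m$ expected calls. Both expectations include training. An episode of geometric length with mean $H$ then has a search cost that does not grow as $\epsilon\to0$.

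**Margin.** The margin of a matrix $Q$ is the supremum of the $\mu\ge0$ such that all $Q'$ with $\|Q'-Q\|<\mu$ have a unique equilibrium, with the same pair of supports.

**Assumption 1.** *Every $Q^\star_s$ has margin at least a known $\mu\in(0,1]$.*

**Discussion of the assumption.** In an MDP the margin is half the action gap. In a game it allows pure, partly mixed and fully mixed equilibria. Appendix A proves the next two facts.

**Proposition 2.1.** *For every $P$ and $\gamma$, Lebesgue-almost every reward function satisfies Assumption 1 for some $\mu>0$.*

**Lemma 2.2.** *Let $Q$ have margin at least $1/\kappa$ and equilibrium $(x,y)$ with supports $I,J$. There is $L\in\mathbb R^{I\times J}$ such that, for each $g\in\mathbb R^J$, the vector $x'=x(1+Lg)$ is the only vector in $\mathbb R^I$ that sums to one and makes $\sum_ax'(a)Q(a,b)+g(b)$ constant on $J$. Moreover,*
$$L\mathbf 1=0,\qquad\sum_b|L(a,b)|\le\kappa,\qquad\sum_ax(a)|L(a,b)|\le\kappa y(b).$$

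**Training the critic.** We use the Nash value theorem of Zhang et al. (2023), after rescaling rewards. For $\delta,p\in(0,1]$, the equilibrium $Q$-function $\hat Q$ of the empirical game satisfies $\|\hat Q-Q^\star\|\le\delta$ with probability at least $1-p$ after
$$O\big(H^3\delta^{-2}\log(2nH/p)\big)\ \text{ calls per triple.}\tag{2}$$

## 3 ACTOR-CRITIC WITH EXTRAPOLATED SEARCH

**Our approach.** Fix a sufficiently small absolute constant $c_0>0$, and suppose that
$$\|\hat Q-Q^\star\|\le\delta\le c_0\mu H^{-3/2}\tag{3}$$
for a known $\delta>0$. Put $\kappa=2/\mu$. Each $\hat Q_s$ has margin at least $1/\kappa$ and the same supports $I_s,J_s$ as $Q^\star_s$. Let $(\hat x,\hat y)$, $\hat V$ and $L_s$ be the equilibria, values and Lemma 2.2 matrices of the $\hat Q_s$. All policies and arrays in the upper bounds are restricted to these supports.

Write $x^\star=\hat x(1+u)$. An unbiased estimate of $u$ with values in $[-1,1]$ is enough to sample $x^\star$ by rejection. To build one, define
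$$\Delta=Q^\star-\hat Q,\qquad D^x=Q^{x,\hat y}-\hat Q,\qquad D=D^{\hat x},$$
and, for arrays $E(s,a,b)$, $w(s,a)$ and $f(s)$,
$$\begin{aligned}
(K_Ew)(s,a)&=\textstyle\sum_{a',b}L_s(a,b)\,\hat x(a'|s)\,E(s,a',b)\,w(s,a'),\\
\langle w,E\rangle(s)&=\textstyle\sum_{a,b}\hat x(a|s)\,\hat y(b|s)\,w(s,a)\,E(s,a,b),\\
(G^xf)(z)&=\textstyle\mathbb E_{x,\hat y}\big[\sum_{t\ge1}\gamma^tf(s_t)\mid z_0=z\big],\qquad G=G^{\hat x}.
\end{aligned}$$
Their norms are at most $\kappa\|E\|\|w\|$, $\|E\|\|w\|$ and $H\|f\|$, respectively.

**Stage 1: tilt.** The first-order approximation of $u$ is $v=K_D\mathbf 1$, which rollouts of $(\hat x,\hat y)$ estimate without bias. For $\lambda\in(0,1]$, let $x'=\hat x(1+\lambda v)$ and $D'=D^{x'}$.

**Stage 2: extrapolate.** The difference $(D'-D)/\lambda$ recovers the second-order effect of correcting all future moves. We will prove the exact identity
$$u=(1-\lambda^{-1})K_D\mathbf 1+\lambda^{-1}K_{D'}\mathbf 1+K_\Delta u+K_{G\Phi}\mathbf 1,\tag{4}$$
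where $\Phi=\langle u-v,\Delta\rangle+\langle v,\Delta-D'\rangle$. The last two terms are small, so their estimators are run only rarely.

---

**Algorithm 1** Extrapolated search at state $s$

1. Propose $a\sim\hat x(\cdot|s)$.
2. Draw unbiased estimates $U_1,\dots,U_4\in[-\frac14,\frac14]$ of the four terms of (4) at $(s,a)$, as constructed in Appendix C.
3. Return $a$ with probability $(1+\sum_iU_i)/2$. Otherwise restart.

---

**Algorithm 2** `Compress`

**Require:** independent draws of $X$ with $|X|\le R$ and $|\mathbb EX|\le\tau\le R$. Use units in which $\tau=1$.

1. Let $\hat\sigma^2$ be the mean square of $\lceil R\rceil$ draws. Set $k_0=\lceil R+\hat\sigma^2\rceil$, $Y=0$ and phase $j=0$.
2. Draw $X$ and add $X/(8^jk_0)$ to $Y$. This spends weight $1/(8^jk_0)$.
3. If the total weight spent is one, return $Y$.
4. If the sum added in this phase exceeds, in absolute value, the weight spent in this phase plus $2^{-j}$, start phase $j+1$. Go to step 2.

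---

**Algorithm 3** `Replay` of policy $x$ from $z_0$, with output bound $\beta$

1. Draw $T$ with $\Pr(T\ge t)=\gamma^{t/2}$. Simulate one path $z_0,\dots,z_T$ under $(x,\hat y)$, and put $W=\sum_{t\le T}\gamma^{t/2}$.
2. With the path fixed, define $X$ as follows. Choose $t\le T$ with probability $\gamma^{t/2}/W$, call $s'\sim P(\cdot|z_t)$, and set $X=W\big(r(z_t)+\gamma\hat V(s')-\hat Q(z_t)\big)$.
3. Return `Compress` applied to $X$, with $\tau=\beta/5$ and $R=8H^2$.

---

### 3.1 MAIN RESULTS

**Theorem 3.1.** *(Exact play) Let Assumption 1 and (3) hold.*

*(i) The policy $\hat x(1+v)$ can be sampled with $O(H^3/\mu^2)$ expected calls per move, and its exploitability is at most $16H^3\delta^2/\mu^2$.*

*(ii) Algorithm 1 with $\lambda=H^{-1/4}$ samples exactly from $x^\star(\cdot|s)$ with $O(H^{7/2}/\mu^2)$ expected calls.*

*(iii) There is an absolute $C_0$ with the following property. If $\delta\le(nH/\mu)^{-C_0}$ and a kernel $\hat P$ within $\delta$ of $P$ entrywise is also given, then $x^\star(\cdot|s)$ can be sampled exactly with $O(H^3\mu^{-2}\sqrt{\log(3n)})$ expected calls.*

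By symmetry, the same critic serves the maximizing player.

**Theorem 3.2.** *(Upper bounds) Let $\epsilon\in(0,1]$ and $\Lambda=\log(2nH/\epsilon)$. For the games satisfying Assumption 1 there are $(N,m,\epsilon)$-learners with each of the following budgets.*

| $m$ | $N$ |
|---|---|
| $0$ | $O(nH^5\epsilon^{-2}\Lambda)$ |
| $O(m_1)$ | $O(nH^6\mu^{-2}\epsilon^{-1}\Lambda)$ |
| $O(H^{7/2}/\mu^2)$ | $O(nH^6\mu^{-2}\Lambda)$ |
| $O(m_2)$ | $\mathrm{poly}(n,H,1/\mu)\,\Lambda$ |

The first row is known (Zhang et al., 2023).

**Theorem 3.3.** *(Lower bounds) There is an absolute $c>0$ such that the following holds for all $H\ge2$, $\mu\le1/4$, $|S|\ge7$ and $|A|=|B|=2$. There are $c',\epsilon_0>0$, depending on $H,\mu,|S|$, such that every $(N,m,\epsilon)$-learner for the games satisfying Assumption 1 with $\epsilon\le\epsilon_0$ has*

*(i) $N\ge c'\epsilon^{-2}$ if $m\le cm_1$;*

*(ii) $N\ge c'\epsilon^{-1}$ if $m\le cm_2$.*

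### 3.2 ANALYSIS

**Proof sketch.** A *$(\beta,k)$-sampler* for a number returns an unbiased estimate in $[-\beta,\beta]$ using at most $k$ expected calls. For arrays this is required of each entry. We derive algebraic identities and then implement them with samplers. Lemmas 3.4, 3.6 and 3.7 use Assumption 1 and (3). All proofs are in the appendices.

**Lemma 3.4.** *(Identities) For each policy $x=\hat x(1+w)$,*
$$D^x-D=G\langle w,D^x\rangle=G^x\langle w,D\rangle.\tag{5}$$
*Furthermore,*
$$u=K_\Delta(\mathbf 1+u),\qquad\Delta=D+G\langle u,\Delta\rangle,\qquad u-v=K_{\Delta-D}\mathbf 1+K_\Delta u.\tag{6}$$
*We have $\|D\|\le2\delta$, $\|u\|,\|v\|\le2\kappa\delta$ and $\|u-v\|\le4H\kappa^2\delta^2$. Identity (4) holds. It remains true if $v$ is replaced, in $x'$ and $\Phi$, by any array for which $x'$ is a policy.*

**Lemma 3.5.** *(Compression) Algorithm 2 returns $Y$ with $\mathbb EY=\mathbb EX$ and $|Y|\le5\tau$, using $O(\mathbb EX^2/\tau^2+R/\tau)$ expected draws.*

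> **Insight 1.** *Clipping an average creates bias. Reducing the weights of future samples does not, provided that each weight is chosen before its sample and the weights sum to one.*

For a policy $x$ whose action at $s$ costs $k_x(s)$ expected calls, define its path cost
$$C_x=\max_z\mathbb E_{x,\hat y}\Big[\sum_{t\ge1}\gamma^{t/2}k_x(s_t)\,\Big|\,z_0=z\Big].$$

**Lemma 3.6.** *(Fresh critics)*

*(a) For $10\delta\le\beta\le H$, the array $D$ has a $(\beta,O(H^3/\beta^2))$-sampler.*

*(b) For $20H\delta\le\beta\le H$, Algorithm 3 is a $(\beta,O(C_x+H^3/\beta^2))$-sampler for $D^x$.*

> **Insight 2.** *Replaying one path makes the two costs in (b) add. A path under $x'$ costs $H^4\kappa^2\lambda^2$, and measuring its value accurately enough to divide by $\lambda$ costs $H^3\kappa^2/\lambda^2$. Balancing them gives the exponent $7/2$.*

**Lemma 3.7.** *(Recursion) There are an $(O(\delta),O(H^3/\delta^2))$-sampler for $\Delta$ and an $(O(\kappa\delta),O(H^3/\delta^2))$-sampler for $u$.*

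> **Insight 3.** *Training leaves an uncertainty of order $N^{-1/2}$ in the model. A search whose action law cannot match the first derivative of the equilibrium has error of order $N^{-1/2}$. One that cannot match the second derivative has error of order $N^{-1}$. These are the two thresholds. There is no third: a term of order $\delta^j$ is sampled with probability $\delta^j$ at cost $\delta^{-2}$, which is negligible for $j\ge3$.*

## 4 SCOPE

Our agent simulates both players from states of its choice. This is stronger access than in the etiquette paper. The rates depend on the margin and do not improve the worst case over all games. The search budget is an expectation. The lower bounds concern searches without memory between moves, and they identify the order of $N$ in $\epsilon$ only. We do not claim that the other factors in $N$, or the dependence of $m_2$ on large action sets, are optimal.

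## REFERENCES

- Anonymous. Sample-efficient actor-critic algorithms with an etiquette for zero-sum Markov games. Manuscript.
- Azar, Munos, Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Ball, Carlen, Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.
- Davis. On the integrability of the martingale square function. *Israel J. Math.*, 1970.
- Dughmi, Hartline, Kleinberg, Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- Even-Dar, Mannor, Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- Goldman, Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.
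- Grill, Domingues, Ménard, Munos, Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- Keane, O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- Kearns, Mansour, Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- Łatuszyński, Kosmidis, Papaspiliopoulos, Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Struct. Algorithms*, 2011.
- Li, Chi, Wei, Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*, 2022.
- Maiti, Jamieson, Ratliff. Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565, 2023.
- Nacu, Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
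- Paes Leme, Schneider. Multiparameter Bernoulli factories. arXiv:2202.07216, 2022.
- Rhee, Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- Shapley. Stochastic games. *PNAS*, 1953.
- Song, Lee, Yang. Can we find Nash equilibria at a linear rate in Markov games? arXiv:2303.03095, 2023.
- Wei, Lee, Zhang, Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.
- Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 1947.
- Zhang, Kakade, Başar, Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *JMLR*, 2023.

## A BASIC RESULTS ON THE MARGIN

**Proof of Lemma 2.2.** Every matrix game has an equilibrium in which all unused actions are strictly suboptimal (Goldman & Tucker, 1956). By uniqueness, $(x,y)$ has this property.

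Suppose that $w\in\mathbb R^I$ sums to zero and $w^\top Q_{IJ}$ is constant. Multiplying by $y$ shows that the constant is zero. Then $x+tw$ is optimal for small $t$, so $w=0$. Thus the map $(w,k)\mapsto(Q_{IJ}^\top w-k\mathbf 1,\mathbf 1^\top w)$ is injective, and $|I|\le|J|$. By symmetry $|I|=|J|$, so the map is bijective. This gives $L$ and $L\mathbf 1=0$.

For $\|g\|<1/\kappa$, adding $g(b)$ to each column $b\in J$ preserves the supports. The new optimal strategy must therefore be $x(1+Lg)$, so $1+Lg>0$. Hence $\sum_b|L(a,b)|\le\kappa$.

Let $L'$ be the corresponding matrix for the column player. For a column shift $g$ and a row shift $g'$, put $p=x\,(Lg)$ and $q=y\,(L'g')$. Both sum to zero, and both $Q_{IJ}^\top p+g$ and $Q_{IJ}q+g'$ are constant. Therefore $g^\top q=-p^\top Q_{IJ}q=p^\top g'$. This says that $x(a)L(a,b)=y(b)L'(b,a)$, and the last bound follows from the row bound for $L'$. ∎

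**Proof of Proposition 2.1.** The first two paragraphs above use only uniqueness. They show that a unique equilibrium solves two nonsingular equalizing systems, with strict inequalities off its supports. Positivity and these inequalities survive small perturbations, and complementary slackness then gives uniqueness. So a matrix with a unique equilibrium has positive margin.

Every optimal $y$ is a subgradient at zero of $g\mapsto\mathrm{val}(Q+\mathbf 1g^\top)$. Similarly, every optimal $x$ is a supergradient for row shifts. The equilibrium is thus unique wherever the Lipschitz function $\mathrm{val}$ is differentiable, which is almost everywhere. Finally, the Lipschitz map $Q\mapsto Q-\gamma P\,\mathrm{val}(Q)$ on $\mathbb R^n$ sends $Q^\star$ to $r$, and it sends null sets to null sets. ∎

**Proof of Lemma 3.4.** Since $\hat y$ equalizes $I_s$, we have $(x-\hat x)^\top\hat Q_s\hat y=0$. At each state, therefore,
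$$V^{x,\hat y}-V^{\hat x,\hat y}=\langle w,D^x\rangle+\hat x^\top(D^x-D)\hat y=\langle w,D\rangle+x^\top(D^x-D)\hat y.$$
Apply $\gamma P$ and iterate to get (5).

Since $x^\star$ equalizes $J_s$, we have $Q^{x^\star,\hat y}=Q^\star$ and $D^{x^\star}=\Delta$. This gives the second identity in (6). The first is Lemma 2.2 for $\hat Q_s$ with $g=\Delta_s^\top x^\star$. The third follows by subtracting $v$.

The first identity gives $\|u\|\le\kappa\delta(1+\|u\|)$, so $\|u\|\le2\kappa\delta$. The second gives $\|\Delta-D\|\le2H\kappa\delta^2\le\delta$. The other bounds follow. Also $\sum_a\hat x(a|s)v(s,a)=0$ by Lemma 2.2, so $x'$ is a policy.

By bilinearity, $\langle u,\Delta\rangle=\langle v,D'\rangle+\Phi$. By (5), $G\langle v,D'\rangle=(D'-D)/\lambda$. Hence
$$\Delta=D+(D'-D)/\lambda+G\Phi.$$
Substituting this in the first term of $u=K_\Delta\mathbf 1+K_\Delta u$ proves (4). This step did not use the definition of $v$. ∎

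## B PROOFS FOR THE SAMPLERS

We use the following rules, always with independent runs.

1. *Sums and products.* Bounds add or multiply, respectively, and costs add.
2. *Known linear combinations.* Choose one index with probability proportional to the absolute value of its coefficient, and rescale. The bound is multiplied by the $\ell_1$ norm of the coefficients, and the cost is unchanged. With rule 1, this implements $K$ and $\langle\cdot,\cdot\rangle$.
3. *Discounting.* Draw $t\ge1$ with probability $(1-\gamma)\gamma^{t-1}$, simulate to $s_t$, and multiply a sample of $f(s_t)$ by $\gamma H$. A $(\beta,k)$-sampler for $f$ gives an $(H\beta,k+H+C_x)$-sampler for $G^xf$.
4. *Thinning.* For $\beta'\ge\beta$, run a $(\beta,k)$-sampler with probability $\beta/\beta'$ and multiply its output by $\beta'/\beta$. Otherwise return zero. This is a $(\beta',k\beta/\beta')$-sampler.
5. *Rejection.* Suppose that $\hat x(1+w)$ is a policy and $w$ has a sampler $\tilde w$ with bound one. Propose $a\sim\hat x$ and accept with probability $(1+\tilde w)/2$. Each round accepts $a$ with probability $\hat x(a)(1+w(a))/2$. The output has law $\hat x(1+w)$, and the expected cost is twice that of one round.

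**Proof of Lemma 3.5.** Take $\tau=1$ and write $\sigma^2=\mathbb EX^2$. The remaining weight is always a multiple of the current step weight, so the total never exceeds one. Phase $j$ contributes at most its spent weight plus $2^{-j}+8^{-j}$ in absolute value. Thus $|Y|\le1+2+8/7<5$ at all times.

Condition on $k_0$ and let $q=\sigma^2/k_0$. Phase $j$ has at most $8^jk_0$ draws. It leads to another phase only if its centered sum exceeds $2^{-j}$ in absolute value. By Kolmogorov's inequality, this has conditional probability at most $q2^{-j}$. The expected number of draws after step 1 is therefore at most
$$k_0\sum_{j\ge0}8^j\prod_{i<j}\min\{1,q2^{-i}\}=O\big(k_0(1+q)^3\big),$$
as one sees by splitting the sum at $\lceil\log_2(1+q)\rceil$.

If $\hat\sigma^2\ge\sigma^2/2$, then $q\le2$, and this case contributes $O(\mathbb Ek_0)=O(R+\sigma^2)$. By Chernoff's bound, the other case has probability at most $e^{-\sigma^2/(8R)}$. Its conditional cost is $O(R(1+\sigma^2/R)^3)$, so it contributes $O(R)$.

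The procedure thus terminates almost surely. The running value of $Y$, minus $\mathbb EX$ times the spent weight, is a bounded martingale. Optional stopping gives $\mathbb EY=\mathbb EX$. ∎

**Proof of Lemma 3.6.** Note that $\sum_t\gamma^{t/2}\le2H$ and $\|\hat Q\|\le H+\delta$.

(a) With $T$ as in Algorithm 3, take $X=\sum_{t\le T}\gamma^{t/2}r(z_t)-\hat Q(z_0)$ along a fresh path of $(\hat x,\hat y)$. Then $\mathbb EX=D(z_0)$ and $|X|\le4H$, and a draw costs at most $2H$ expected calls. Apply Lemma 3.5 with $\tau=\beta/5\ge2\delta$, and use Wald's identity.

(b) Let $e=r(z)+\gamma\hat V(s')-\hat Q(z)$ with $s'\sim P(\cdot|z)$. Write $\xi(z)=\mathbb Ee$ and $\sigma^2(z)=\mathbb Ee^2$. Then $|e|\le4H$ and $|\xi|\le2\delta$. Under $(x,\hat y)$, the next triple $z'$ satisfies $\mathbb E[\hat Q(z')|s']=\hat V(s')$. Hence
$$D^x(z_0)=\mathbb E\sum_{t\ge0}\gamma^t\xi(z_t).$$
Given the path, $X$ has mean $\sum_{t\le T}\gamma^{t/2}\xi(z_t)$, of absolute value at most $4H\delta\le\beta/5$. So `Compress` applies, and its output has overall mean $D^x(z_0)$.

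Jensen's inequality and $|r-\xi|\le2$ give
$$\begin{aligned}\sigma^2(z)&=\xi^2+\gamma^2\mathbb E\hat V(s')^2-(\hat Q(z)-r+\xi)^2\\&\le9H+\gamma\mathbb E\hat Q(z')^2-\hat Q(z)^2.\end{aligned}$$
Since $\gamma\le\gamma^{1/2}$, telescoping yields
$$\mathbb E\sum_{t\ge0}\gamma^{t/2}\sigma^2(z_t)\le18H^2.\tag{7}$$
The conditional second moment of $X$ is $W\sum_{t\le T}\gamma^{t/2}\sigma^2(z_t)$, whose mean is $O(H^3)$. Compression therefore costs $O(H^3/\beta^2+H^2/\beta)$, and the path costs at most $2H+C_x$. Use $\beta\le H$ to conclude. ∎

**Proof of Lemma 3.7.** Set $\rho=20\delta$ and $p=4H\kappa\rho\le1/8$. We define mutually recursive procedures $\mathsf U$ for $u$ and $\mathsf W$ for $\Delta$, with bounds $2\kappa\rho$ and $\rho$.

- $\mathsf U$ implements $K_\Delta(\mathbf 1+u)$. It uses one run of $\mathsf W$, and a run of $\mathsf U$ thinned to bound one. The latter is executed with probability $2\kappa\rho\le p$.
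- $\mathsf W$ implements $D+G\langle u,\Delta\rangle$. It samples $D$ by Lemma 3.6(a) with $\beta=\rho/2$. The second summand has bound $2H\kappa\rho^2$ and is thinned to bound $\rho/2$. It is executed with probability $p$, and then uses one run of each procedure.

By induction on recursion depth, the expected total numbers of runs started by $\mathsf U$ and $\mathsf W$ are at most $4$ and $2$, because $1+2+4p\le4$ and $1+6p\le2$. So both terminate almost surely. Each run makes $O(H^3/\delta^2)$ expected calls of its own, which gives the cost. The output bounds follow by induction over the finite recursion tree.

The means $(\bar u,\bar\Delta)$ solve the first two equations of (6). Both they and $(u,\Delta)$ obey the bounds $(2\kappa\rho,\rho)$. For $e_u=\|u-\bar u\|$ and $e_\Delta=\|\Delta-\bar\Delta\|$, subtraction gives
$$e_u\le2\kappa e_\Delta+\kappa\rho e_u,\qquad e_\Delta\le H\rho e_u+2H\kappa\rho e_\Delta.$$
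Thus $e_u\le4\kappa e_\Delta$ and $e_\Delta\le\frac32pe_\Delta$. Both errors vanish. ∎

## C PROOFS OF THE UPPER BOUNDS

### C.1 PROOF OF THEOREM 3.1(i) AND (ii)

Apply Lemma 3.6(a) with $\beta=1/(\lambda\kappa)$, and then rules 2 and 5. An action of $x'=\hat x(1+\lambda v)$ costs $O(H^3\kappa^2\lambda^2)$ for $\lambda\in[H^{-1/4},1]$. Taking $\lambda=1$ and using (1) with Lemma 3.4 proves (i).

Now take $\lambda=H^{-1/4}$, so that $C_{x'}=O(H^4\kappa^2\lambda^2)$. We sample each term of (4) with bound $1/4$.

For the first two terms, use Lemma 3.6(a) and (b) with $\beta=\lambda/(4\kappa)$. Condition (3) ensures $\beta\ge20H\delta$. The cost is
$$O(C_{x'}+H^3\kappa^2/\lambda^2)=O(H^{7/2}\kappa^2).\tag{8}$$

For the other two, start from Lemma 3.7 and from Lemma 3.6(a) with $\beta=10\delta$. The latter also gives a sampler for $v$ with bound $O(\kappa\delta)$. Since $C_{x'}=O(H^3/\delta^2)$, rules 1–3 give the following samplers in turn, each of cost $O(H^3/\delta^2)$.

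| Quantity and representation | Bound |
|---|---|
| $K_\Delta u$ | $O(\kappa^2\delta^2)$ |
| $\Delta-D=G\langle u,\Delta\rangle$ | $O(H\kappa\delta^2)$ |
| $D'-D=\lambda G^{x'}\langle v,D\rangle$ | $O(H\kappa\delta^2)$ |
| $u-v=K_{\Delta-D}\mathbf 1+K_\Delta u$ | $O(H\kappa^2\delta^2)$ |
| $\Phi=\langle u-v,\Delta\rangle+\langle v,(\Delta-D)-(D'-D)\rangle$ | $O(H\kappa^2\delta^3)$ |
| $K_{G\Phi}\mathbf 1$ | $O(H^2\kappa^3\delta^3)$ |

For small $c_0$, the first and last bounds are below $1/4$. Thinning these two samplers to bound $1/4$ gives costs $O(H^3\kappa^2)$ and $O(H^5\kappa^3\delta)$. The latter is $O(H^{7/2}\kappa^2)$ by (3). Rule 5 completes the proof. ∎

### C.2 PROOF OF THEOREM 3.1(iii)

We use the model to make the tilt cheaper. Below, $\Pi$ denotes polynomials in $n,H,\kappa$ that do not depend on $\delta$. Taking $C_0$ large makes each product $\Pi\delta$ smaller than any required constant. Put $\ell=\log(3n)$ and $\lambda=\ell^{-1/4}$.

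**A model-based tilt.** Let $\nu_z\in\mathbb R^n$ be the unnormalized discounted occupancy of triples, starting at $z$, under $(\hat x,\hat y)$ and $\hat P$. With the true residual $\xi$ of Lemma 3.6, set
$$\tilde D(z)=\nu_z^\top\xi,\qquad\tilde v=K_{\tilde D}\mathbf 1,\qquad x'=\hat x(1+\lambda\tilde v).$$
Here $\|\tilde v\|\le2H\kappa\delta\le1/5$, so $x'$ is a policy. The Bellman equation $D=\xi+\gamma P\langle\mathbf 1,D\rangle$ implies
$$D(z)-\tilde D(z)=\gamma\,\nu_z^\top(P-\hat P)\langle\mathbf 1,D\rangle.$$
Lemma 3.5 gives $(O(\delta),\Pi\delta^{-2})$-samplers for the entries of $\xi$ and $P-\hat P$. Thus $\tilde v$ has a $(\Pi\delta,\Pi\delta^{-2})$-sampler, and $v-\tilde v$ and $u-\tilde v$ have $(\Pi\delta^2,\Pi\delta^{-2})$-samplers.

We claim that $x'$ can be sampled with
$$C_{x'}=O(H^2+H^3\kappa^2\lambda^2\ell).\tag{9}$$
Given this, repeat C.1 with $\tilde v$. The first two terms of (4) cost $O(H^3\kappa^2\sqrt\ell)$, by the left side of (8). The third still costs $O(H^3\kappa^2)$. The fourth has bound $\Pi\delta^3$ and cost $\Pi\delta^{-2}$, so it costs $O(1)$ after thinning. It remains to prove (9).

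**The cost of one action.** Let $\omega(z)^2$ be $H$ plus the second moment of $e$ under $\hat P$. Then $\sigma^2\le\omega^2\le\sigma^2+2H$. Write $|\nu|_q=\|\omega\nu\|_q$.

For a known $\nu\ne0$, estimate $\nu^\top\xi$ by drawing $z$ with probability $\omega(z)|\nu(z)|/|\nu|_1$ and returning $\mathrm{sign}(\nu(z))\,|\nu|_1\,e/\omega(z)$. The second moment is at most $|\nu|_1^2$, and the absolute value is at most $4\sqrt H|\nu|_1$. If $|\nu^\top\xi|\le1/5$, Lemma 3.5 gives a $(1,O(|\nu|_1^2+H))$-sampler.

Let $\nu_{s,b}$ be the average of $\nu_{(s,a,b)}$ over $a\sim\hat x$, and $\nu_s$ the further average over $b\sim\hat y$. Since $L_s\mathbf 1=0$,
$$\tilde v(s,a)=\sum_bL_s(a,b)(\nu_{s,b}-\nu_s)^\top\xi.$$
Cauchy–Schwarz and the two bounds of Lemma 2.2 give
$$\sum_a\hat x(a|s)\Big|\sum_bL_s(a,b)(\nu_{s,b}-\nu_s)\Big|_1^2\le\kappa^2g(s),\qquad g(s)=\sum_b\hat y(b|s)|\nu_{s,b}-\nu_s|_1^2.$$
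By rule 5, $k_{x'}(s)=O(H+\lambda^2\kappa^2g(s))$.

**The cost of a path.** Take $q=1+1/\ell$, so that $|\nu|_1\le3|\nu|_q$, and put $\chi(s)=|\nu_s|_q^2$. For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ (Ball et al., 1994). Hence
$$g(s)\le9\ell\big(\mathbb E_{b\sim\hat y}|\nu_{s,b}|_q^2-\chi(s)\big).$$
Also $\nu_z=(1-\gamma)H\mathbf e_z+\gamma\sum_{s'}\hat P(s'|z)\nu_{s'}$, where $\mathbf e_z$ is a coordinate vector. By convexity,
$$g(s)\le9\ell\big(\mathbb E[H\omega(z)^2+\gamma\chi(s')]-\chi(s)\big),$$
where the expectation is over one step of $(\hat x,\hat y,\hat P)$. Replacing this by one step of $(x',\hat y,P)$ changes the expectation by at most $\Pi\delta\le1$.

Sum along a path with weights $\gamma^{t/2}$. The $\chi$ terms telescope to a nonpositive quantity, and (7) bounds the rest. We get $\mathbb E\sum_{t\ge1}\gamma^{t/2}g(s_t)=O(H^3\ell)$, which proves (9). ∎

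### C.3 PROOF OF THEOREM 3.2

Train by (2) with $p=\epsilon/(16H^2)$. For the first row, take $\delta=\epsilon/(4H)$ and play $\hat x$, whose exploitability is at most $2H\delta$ when training succeeds.

For the second row take $\delta=c_0\mu H^{-3/2}\sqrt\epsilon$, and for the third take $\delta=c_0\mu H^{-3/2}$. For the fourth, use the cheaper of parts (ii) and (iii) of Theorem 3.1. Hoeffding's inequality supplies $\hat P$ from $O(\delta^{-2}\Lambda)$ calls per triple, with the failure probability split between $\hat P$ and $\hat Q$.

Let $m_0\ge1$ bound the expected search cost when training succeeds. Return a fixed action if the search meets an undefined step or would exceed $M=\lceil8H^2m_0/\epsilon\rceil$ calls.

When training succeeds, Markov's inequality and (1) show that this cap adds at most $\epsilon/4$ to the exploitability bound, which was at most $\epsilon/2$. Failed training adds at most $2Hp\le\epsilon/4$ to the expected exploitability and $pM\le m_0$ to the expected cost. ∎

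## D PROOF OF THE LOWER BOUNDS

### D.1 THE GAMES

Fix an integer $0\le d\le H$, and put $h=2\mu$ and $A=B=\{\pm1\}$. The states are an initial state $s_\circ$, a complete binary tree of depth $d$ with root $\varnothing$, and absorbing states $o_+,o_-,o_0$. There are $2^{d+1}+3$ of them, and copies of $o_0$ can be added.

Let $\varsigma_s=(-1)^k$ at tree nodes of depth $k$, and $\varsigma_s=1$ elsewhere. The reward is $\varsigma_sh\,ab$, with an additional $\pm\frac12$ at $o_\pm$.

Each internal node has children $s_+,s_-$. Give $s_\circ$ the children $\varnothing$ and $o_0$, in this order. From these *branching states*, move to $s_\pm$ with probability $\frac12\pm\frac{a+b}4$. From leaf $i$, move to $o_\pm$ with probability $(1\pm\theta_i)/(2H)$, and otherwise stay. The unknown is $\theta$, with $\|\theta\|\le\mu/H$.

We have $V^\star(o_\pm)=\pm H/2$, $V^\star(o_0)=0$ and
$$V^\star(i)=\alpha\theta_i,\qquad\alpha=\frac{\gamma H}{2(1+\gamma)}\in[H/6,H/4].$$
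By induction, $|V^\star|\le\mu/4$ on the tree and at $s_\circ$. Thus every $Q^\star_s$ is within $\mu/4$ of a constant plus $\pm h\,ab$. That matrix has margin at least $h$, so Assumption 1 holds.

At a branching state, put $p_s=-\varsigma_s\gamma\,(V^\star(s_+)-V^\star(s_-))/(4h)$, so that $|p_s|\le1/2$. Direct expansion gives
$$\begin{aligned}Q^\star(s,a,b)&=V^\star(s)+\varsigma_sh(a-p_s)(b-p_s),\\V^\star(s)&=\tfrac\gamma2\big(V^\star(s_+)+V^\star(s_-)\big)-\varsigma_shp_s^2.\end{aligned}\tag{10}$$
The equilibrium mean action at $s_\circ$ is therefore the polynomial $f(\theta)=-\gamma V^\star(\varnothing)/(4h)$. If $x$ has mean action $\bar a$ there, maximizing (10) over $b$ gives
$$\mathrm{Expl}(x)\ge\mu|\bar a-f(\theta)|.\tag{11}$$

### D.2 REMOVING THE TRAINING STAGE

If call $k$ is made at leaf $i_k$ and returns $o_\pm$, set $\eta_k=\pm1$. For every other outcome or call, set $\eta_k=0$, choosing $i_k$ arbitrarily for calls outside the leaves. The likelihood ratio of a transcript relative to $\theta=0$ is $\prod_k(1+\theta_{i_k}\eta_k)$.

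Fix $t_0\in(0,\mu/H]$, depending only on $H,\mu,d$. For an $(N,m,\epsilon)$-learner, set
$$t=\min\Big\{t_0,\ \frac1{4\sqrt{2^d(N+1)}}\Big\}.\tag{12}$$

**Lemma D.1.** *There is a procedure with no training, a bounded number of calls and output $\phi\in[-1,1]$, such that for all $\|\theta\|\le t$ it makes at most $4m$ expected calls and $F(\theta)=\mathbb E_\theta\phi$ satisfies $|F(\theta)-f(\theta)|\le5\epsilon/\mu$.*

*Proof.* Let $Z_i$ be the sum of the $\eta_k$ observed at leaf $i$ in training. Under $\theta=0$ these are martingale sums, so $\mathbb E_0\sum_iZ_i^2\le N$. The event
$$\mathcal E=\Big\{\sum_i|Z_i|\le2\sqrt{2^d(N+1)}\Big\}$$
therefore has probability at least $1/2$. Use $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. On $\mathcal E$, the likelihood ratio is at least $e^{-1/2-1/16}>1/2$, simultaneously for all $\|\theta\|\le t$. So the training laws satisfy $\Pr_0(\cdot|\mathcal E)\le4\Pr_\theta$.

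Draw a training transcript from $\Pr_0(\cdot|\mathcal E)$, which needs no calls, and run its search procedure at $s_\circ$. The expected cost is at most $4m$. By (11), the mean output is within $4\epsilon/\mu$ of $f(\theta)$. Finally, output zero if the search exceeds a large fixed number of calls. By Markov's inequality, this changes the mean by at most $\epsilon/\mu$, uniformly in $\theta$. ∎

Now $F(\theta)=\mathbb E_0[\phi\prod_k(1+\theta_{i_k}\eta_k)]$ is a polynomial. The scores $\zeta_k=\eta_k/(1+\theta_{i_k}\eta_k)$, set to zero after stopping, are martingale differences under $\theta$. Each call has conditional second moment at most $2/H$, so
$$\Sigma:=\mathbb E_\theta\sum_k\zeta_k^2\le8m/H.\tag{13}$$

### D.3 PROOF OF THEOREM 3.3(i)

Take $d=0$ and $t_0=\mu/H$. Then $f$ is linear, with $|f'|\ge H/(96\mu)$. On the other hand,
$$|F'|=\Big|\mathbb E_\theta\Big[\phi\sum_k\zeta_k\Big]\Big|\le\sqrt{8m/H}.$$
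For $m\le cm_1$ and small $c$, this is at most $H/(192\mu)$. Thus $F-f$ changes by at least $tH/(96\mu)$ across $[-t,t]$, and Lemma D.1 gives $t\le960\epsilon/H$. For small $\epsilon$, (12) yields $N\ge c'\epsilon^{-2}$. ∎

### D.4 PROOF OF THEOREM 3.3(ii)

Take $d=\min\{\lfloor H\rfloor,\lfloor\log_2(|S|-3)\rfloor-1\}\ge1$. Then $m_2=\Theta(m_1\sqrt d)$.

For an internal tree node $s$, let $\psi_s$ equal $\pm1$ on the leaves below $s_\pm$, and zero on the other leaves. Define the differential operator
$$\mathcal L=\sum_s\varsigma_s\partial_{\psi_s}^2=\sum_{i,j}\Gamma(i,j)\partial_i\partial_j,\qquad\Gamma(i,j)=\sum_s\varsigma_s\psi_s(i)\psi_s(j).$$
Only common ancestors of $i$ and $j$ contribute to $\Gamma(i,j)$. Their contributions alternate in sign, except possibly the last one. Hence $|\Gamma(i,j)|\le2$.

**The equilibrium has large curvature.** Let $s$ have depth $k$ and take $\theta=\tau\psi_s$. By (10), $V^\star(s_\pm)=\pm\gamma^{d-k-1}\alpha\tau$. It follows that
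$$V^\star(s)=-\varsigma_s\frac{\gamma^{2(d-k)}\alpha^2\tau^2}{4h},\qquad V^\star(\varnothing)=(\gamma/2)^kV^\star(s)+o(\tau^2).$$
There are $2^k$ nodes at depth $k$, and $\gamma^H\ge1/4$. Therefore
$$\ell_0:=\mathcal Lf(0)=\frac{\alpha^2}{8h^2}\sum_{k<d}\gamma^{2d-k+1}=\Omega(dH^2/\mu^2).$$
Choose $t_0$ so that $\mathcal Lf\ge\ell_0/2$ whenever $\|\theta\|\le t_0$.

**A cheap search has small curvature.** Define the vector martingale $Y_k=\sum_{l\le k}\Gamma(\cdot,i_l)\zeta_l$ in $\mathbb R^{2^d}$. Differentiating the likelihood twice gives
$$\mathcal LF(\theta)=2\,\mathbb E_\theta\Big[\phi\sum_k\zeta_kY_{k-1}(i_k)\Big].$$
The sum is a martingale. The expected absolute value of a martingale started at zero is at most an absolute constant times its expected square function (Davis, 1970). With Cauchy–Schwarz, this gives
$$|\mathcal LF|=O\Big(\big(\Sigma\cdot\mathbb E_\theta\max_k\|Y_k\|^2\big)^{1/2}\Big).$$

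Take $q=d+1$, so that $\|\cdot\|\le\|\cdot\|_q\le2\|\cdot\|$ on $\mathbb R^{2^d}$. For $q\ge2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in $\|\cdot\|_q$ (Ball et al., 1994). The increments of $Y$ have $q$-norm at most $4|\zeta_k|$, so $\mathbb E\|Y_k\|_q^2\le16d\Sigma$. Doob's inequality gives $\mathbb E\max_k\|Y_k\|^2\le64d\Sigma$. By (13),
$$|\mathcal LF(\theta)|=O(m\sqrt d/H)\qquad\text{for all }\|\theta\|\le t.$$

**Conclusion.** If $m\le cm_2$ with $c$ a small absolute constant, then $|\mathcal LF|\le\ell_0/4$. So $\mathcal L(f-F)\ge\ell_0/4$ on the cube $\|\theta\|\le t$.

Fix a smooth probability density $\varphi$ with compact support in $(-1,1)^{2^d}$, and let $\varphi_t(\theta)=t^{-2^d}\varphi(\theta/t)$. Integrating by parts twice and applying Lemma D.1,
$$\frac{\ell_0}4\le\int\varphi_t\,\mathcal L(f-F)=\int(f-F)\,\mathcal L\varphi_t\le\frac{5\epsilon}{\mu t^2}\int|\mathcal L\varphi|.$$
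Thus $t^2\le C'\epsilon$, where $C'$ depends only on $H,\mu,d$. For small $\epsilon$, (12) yields $N\ge c'\epsilon^{-1}$. ∎
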